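# Approximation Thresholds for Classical and Quantum Proofs of Proximity for Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interactive proof of proximity lets a tester with few samples from a distribution verify a claim made by an untrusted prover. Chiesa and Gur exhibited a property for which private-coin interaction gives exponential savings. We determine how far this phenomenon extends within a family that contains their example. The samples are constraints on $n$ variables, taken from a fixed finite constraint language. The claim is that some assignment satisfies a $\gamma$ fraction of them, rather than at most a $\beta$ fraction.

For every language, and all constants $\beta<\gamma$ off a threshold curve, we prove a dichotomy. Either $O(1)$ samples and $O(\log n)$ communication suffice, or $n^{\Omega(1)}$ samples or communication are needed, with any number of rounds. For classical messages, the threshold is the integrality gap of the bias relaxation known from sketching. For quantum messages, with samples that remain classical, it is the integrality gap of the basic semidefinite program. The lower bounds are unconditional.

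For Max-Cut, the best ratio verifiable at polylogarithmic cost is thus $1/2$ classically and the Goemans–Williamson constant quantumly. We also give explicit properties that exponentially separate classical from quantum interaction, and quantum interaction from query access to a proof.

**Keywords:** distribution testing; proofs of proximity; quantum interactive proofs; constraint satisfaction

## 1 Introduction

A distribution tester [BFRSW00] draws independent samples from an unknown distribution, and must tell whether the distribution has a property or is far from it. For most properties of interest, the number of samples grows polynomially with the domain.

Chiesa and Gur [CG18] asked how much of this cost can be moved to an untrusted prover. They showed that non-interactive and public-coin proofs give at most a quadratic saving, whereas private-coin interaction can give an exponential one. Later work obtained protocols of polynomial but sublinear cost for label-invariant properties [HR22] and for properties computable in bounded depth [HR24], and considered multiple provers [CPSTY25].

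The exponential saving remains poorly understood. It is obtained in [CG18] for the *isolated elements* property, which requires that no two consecutive elements be in the support. Reading a sample $i$ as the constraint "$x_i=1$ and $x_{i+1}=0$", this property says that one long string $x$ satisfies all samples. More generally, a prover may claim that some large table fits most of the data. Constantly many samples suffice to check this claim once the table has been sent. When can it be checked with logarithmic communication instead?

We answer this question for every finite constraint language, both for classical and for quantum messages.

Fix an alphabet $\Sigma=\mathbb Z_q$, an arity $k$ (with $q,k\ge2$), and a set $\Gamma$ of predicates $f\colon\Sigma^k\to\{0,1\}$. A *constraint* is a tuple $e=(f,v_1,\dots,v_k)$ with $f\in\Gamma$ and distinct variables $v_j\in[n]$. An *instance* is a distribution $\mathcal D$ over constraints, and
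$$\mathrm{opt}(\mathcal D):=\max_{x\in\Sigma^n}\ \mathbb E_{e\sim\mathcal D}\,f(x_{v_1},\dots,x_{v_k}).$$
For constants $0\le\beta<\gamma\le1$, the problem $\mathsf{Gap}_\Gamma(\gamma,\beta)$ is to accept if $\mathrm{opt}(\mathcal D)\ge\gamma$ and reject if $\mathrm{opt}(\mathcal D)\le\beta$, given samples from $\mathcal D$. We call $(\gamma,\beta)$ a *gap* of a relaxation $\mathrm{rel}$ if some instance $\mathcal G$, on any number of variables, has $\mathrm{rel}(\mathcal G)>\gamma$ and $\mathrm{opt}(\mathcal G)<\beta$.

### 1.1 Classical interaction

The *bias relaxation* bounds each predicate from above by a sum of functions of single variables, and then optimizes each variable separately (see Section 2). It underlies the sketching algorithms of Chou, Golovnev, Sudan and Velusamy [CGSV21]. Our first theorem shows that it captures the power of IP distribution testers.

**Theorem 1.1** (see Sections 3.1 and 5)**.** *Fix $\Gamma$ and constants $\beta<\gamma$.*

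1. *If $(\gamma-\delta,\beta+\delta)$ is not a gap of the bias relaxation for some $\delta>0$, then $\mathsf{Gap}_\Gamma(\gamma,\beta)$ has a one-round IP distribution tester with $O(1)$ samples and $O(\log n)$ bits of communication.*
2. *If $(\gamma,\beta)$ is a gap of the bias relaxation, then every IP distribution tester for it with $s\ge1$ samples and $c$ bits of communication satisfies $s^2(c+\log n)=\Omega(n^{1/5})$, for any number of rounds.*

The second item gives $s+c=\Omega(n^{1/15})$. We do not claim that this exponent is tight. Together, the two items cover all pairs $(\gamma,\beta)$ except those on the boundary of the set of gaps.

### 1.2 Quantum interaction

A *QIP distribution tester* exchanges qubits with the prover. Its samples are still classical, and testers are computationally unbounded in both models, so only the messages have changed. This change moves the threshold to the basic semidefinite program (SDP) of Raghavendra [Rag08].

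**Theorem 1.2** (see Sections 3.2, 6 and 7)**.** *Fix $\Gamma$ and constants $\beta<\gamma$.*

1. *If $(\gamma-\delta,\beta+\delta)$ is not a gap of the basic SDP for some $\delta>0$, then $\mathsf{Gap}_\Gamma(\gamma,\beta)$ has an $O(1)$-round QIP distribution tester with $O(1)$ samples and $O(\log n)$ qubits of communication.*
2. *If $(\gamma,\beta)$ is a gap of the basic SDP, then every QIP distribution tester for it with $s\ge1$ samples and $c$ qubits of communication satisfies $s^2(c+\log n)=\Omega(n^{1/5})$, for any number of rounds.*

Raghavendra showed that, under the Unique Games Conjecture, the same threshold separates polynomial time from NP-hardness. Here it arises for information-theoretic reasons, and no complexity assumption is used. For Max-Cut, the integrality ratio of the basic SDP is $0.878\ldots$ [GW95; FS02], while that of the bias relaxation is $1/2$.

Our methods also separate the models on properties that involve no promise. Let $\Pi_{\mathsf{Bip}}$ consist of the distributions over pairs of distinct vertices in $[n]$ whose support is a bipartite graph. Let $\Pi_{\mathsf{Lin}}$ consist of the distributions over three-variable linear equations modulo $2$ whose support is satisfiable.

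**Theorem 1.3** (see Section 8)**.** *Let $\varepsilon$ be the proximity parameter.*

1. *$\Pi_{\mathsf{Bip}}$ has a one-round QIP distribution tester with $O(1/\varepsilon^2)$ samples and $O(\log(n)/\varepsilon^2)$ qubits. For every constant $\varepsilon<1/2$, every IP distribution tester for it has $s+c=\Omega(n^{1/15})$.*
2. *$\Pi_{\mathsf{Lin}}$ can be tested with $O(1/\varepsilon)$ samples and $O(1/\varepsilon)$ queries to an $n$-bit proof. For $\varepsilon\le1/6$, every QIP distribution tester for it has $s+c=\Omega(n^{1/15})$.*

Testers with query access to a proof were proposed in [CG18, Remark 3.3]. We call them PCP distribution testers.

### 1.3 Comparison of the models, and earlier work

| | **IP** | **QIP** | **PCP** |
|---|---|---|---|
| **Threshold** | bias relaxation | basic SDP | the optimum |
| **Ratio for Max-Cut** | $1/2$ | $0.878\ldots$ | $1$ |
| **Cost of $\Pi_{\mathsf{Bip}}$** | $n^{\Omega(1)}$ | $O(\log n)$ | $O(1)$ |
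| **Cost of $\Pi_{\mathsf{Lin}}$** | $n^{\Omega(1)}$ | $n^{\Omega(1)}$ | $O(1)$ |

Table 1: The first two rows describe what is verifiable at polylogarithmic cost, and the last two take $\varepsilon=1/6$. Cost means samples plus communication, or samples plus queries for PCP.

The lower bounds that we know for private-coin testers of explicit properties either hold regardless of communication, as for uniformity [CG18], or concern the honest prover's samples [HR25]. Neither kind limits the communication needed for our problems.

For functions, Bouland et al. [BHNST26] proved lower bounds against classical protocols with many rounds. Their argument first makes the coins public, which cannot be done efficiently for distributions [CG18]. Wood [Woo26] deduced an exponential quantum advantage for proofs of proximity, which comes from querying the input in superposition. His lower bounds for quantum proofs of proximity either assume a pseudorandom generator or concern a random property.

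To our knowledge, Theorem 1.3 gives the first exponential advantage of quantum messages for verifying distributions from classical samples. It also appears to give the first communication lower bound for an explicit distribution property against quantum protocols with unrestricted rounds.

Lower bounds on the size of linear and semidefinite relaxations [CLRS16; KMR17; LRS15] are related, since a prover's strategies are described by a program of size $2^{O(c)}$. They do not give our thresholds. For example, small linear programs recognize bipartiteness, and the approximation lower bounds of [LRS15] are quasi-polynomial, which corresponds to polylogarithmic $c$.

### 1.4 Techniques

#### 1.4.1 Upper bounds

The classical tester names one variable from each sample, hides its position in the constraint, and asks for its value. This combines the protocol of [CG18] with the biases of [CGSV21].

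A quantum tester can ask two questions in superposition, and then interfere the two branches. Every prover strategy assigns a vector to each question, and the interference measures inner products of these vectors. This idea is from [KdW04; Weh06]. We add a second round, in which the answer is handed back with a secret phase. This lets the tester enforce the local distributions of the basic SDP.

#### 1.4.2 Lower bounds

**From many samples to one.** Our no-instance is a disjoint union of $O(s^2)$ copies of a constant-size gap instance. Each copy is planted on random variables, as in [CLRS16; LRS15]. The tester is unlikely to sample the same copy twice, so a hybrid argument reduces the problem to one-sample testers.

**A classical cheating prover.** The prover follows the honest strategy for a random assignment, and fixes a variable only when its next bit would depend on it. By the time a second variable matters, the prover has identified the tester's sample.

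**A quantum cheating prover.** A quantum prover cannot observe what the tester is asking about. We instead factor the tester's state as $\rho=\Phi\Phi^\dagger$, so that the row of $\Phi$ belonging to a sample depends almost only on that sample's variables. The main tool is a factorization whose rows move slowly along martingales (Lemma 6.3). It lets us obtain locality by fixing a random set of other variables, in the spirit of correlation rounding [RT12].

The rows are then combined using a *coherent solution*, which is a strengthened SDP solution. Finally, we show that this strengthening does not change the integrality gap. Known reductions give approximately coherent solutions, and we make them exact after reducing the degree of the instance.

### 1.5 Organization

Section 2 contains definitions, and Section 3 the upper bounds. Section 4 reduces the lower bounds to one-sample testers. Section 5 treats classical interaction, and Sections 6 and 7 treat quantum interaction. Section 8 proves the separations.

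## 2 Preliminaries

**Notation.** We write $\omega:=\exp(2\pi\sqrt{-1}/q)$. For a constraint $e=(f,v_1,\dots,v_k)$, we identify $\alpha\in\Sigma^k$ with the partial assignment $v_j\mapsto\alpha_j$. The constraints *of* an instance are those in its support. Hidden constants may depend on $\Gamma,\gamma,\beta,\delta$ and on a fixed gap instance.

**Interactive testers.** An *IP distribution tester* [CG18] draws $s$ private samples and exchanges $c$ bits with a prover who knows $\mathcal D$. A round is a message and its reply. Let $\mathrm{val}_T(\mathcal D)$ be the maximum, over provers, of the probability that the tester $T$ accepts. It must be at least $2/3$ on yes-instances and at most $1/3$ on no-instances. For a property $\Pi$, the no-instances are those at total variation distance at least $\varepsilon$ from $\Pi$.

A *QIP distribution tester* is defined in the same way, except that the parties are quantum, start unentangled, and exchange $c$ qubits. We assume that message lengths are fixed in advance. With unrestricted rounds, this costs a classical protocol only a constant factor.

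**The bias relaxation.** A *majorant* is a family $\lambda$ of functions $\lambda_{f,j}\colon\Sigma\to[0,1]$ such that $\sum_j\lambda_{f,j}(\alpha_j)\ge f(\alpha)$ for all $f\in\Gamma$ and $\alpha\in\Sigma^k$. Define
$$\mathrm{bias}(\mathcal D):=\min_\lambda\max_x\ \mathbb E_{e\sim\mathcal D}\sum_{j=1}^k\lambda_{f,j}(x_{v_j}).$$

**The basic SDP.** Its variables are a unit vector $b_0$, real vectors $b_{v,a}$, and a distribution $\mu_e$ on $\Sigma^k$ for each constraint of $\mathcal D$. They must satisfy
$$\langle b_{v_i,a},b_{v_j,a'}\rangle=\Pr_{\alpha\sim\mu_e}[\alpha_i=a,\ \alpha_j=a'],\qquad\langle b_{v_i,a},b_0\rangle=\Pr_{\alpha\sim\mu_e}[\alpha_i=a]\tag{1}$$
for every such $e$, all $i,j\in[k]$ and all $a,a'\in\Sigma$. The maximum of $\mathbb E_e\mathbb E_{\alpha\sim\mu_e}f(\alpha)$ is $\mathrm{sdp}(\mathcal D)$.

**Theorem 2.1** ([RS09])**.** *For every $\delta>0$ there is $\eta=\eta(\delta,k,q)>0$ such that, if all equations (1) hold up to additive error $\eta$, then the objective value is at most $\mathrm{sdp}(\mathcal D)+\delta$.*

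**Sparse instances.** An instance is *linear* if any two of its constraints share at most one variable. It has *degree* at most $d$ if each variable occurs in at most $d$ constraints. The next lemma follows the degree reduction of [Tre01], and is proved in Appendix A.

**Lemma 2.2.** *For every $\delta>0$ there is $d=d(\delta,k,q)$ with the following property. For every instance $\mathcal D$ there are a linear instance $\mathcal G$ of degree at most $d$ and a map $h$ on variables, sending constraints of $\mathcal G$ to constraints of $\mathcal D$, such that $d_{\mathsf{TV}}(h(\mathcal G),\mathcal D)\le\delta$ and $\mathrm{opt}(\mathcal G)\le\mathrm{opt}(\mathcal D)+\delta$.*

**Bures distance.** The Bures distance $d_B(\rho,\sigma)$ is the least Euclidean distance between purifications of $\rho$ and $\sigma$. It is a metric, it does not increase under isometries or partial traces, and $\frac12\|\rho-\sigma\|_1\le d_B(\rho,\sigma)\le\|\rho-\sigma\|_1^{1/2}$. By Uhlmann's theorem, an isometry on the purifying system brings any purification of $\rho$ within $d_B(\rho,\sigma)$ of any given purification of $\sigma$, padded if necessary. See [Wat18].

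## 3 Verification with logarithmic communication

### 3.1 A classical tester for the bias relaxation

We prove Item 1 of Theorem 1.1. Let $\Lambda$ be the finite set of majorants whose values are multiples of $1/\lceil4k/\delta\rceil$.

**Construction 3.1.**

1. *Tester:* draw $s$ constraints. For each, choose a uniform $j\in[k]$ and send $v_j$.
2. *Prover:* reply with a symbol $a$ for each variable received.
3. *Tester:* accept if, for every $\lambda\in\Lambda$, the $s$ scores $k\lambda_{f,j}(a)$ have average at least $\gamma-\delta/4$.

We take $s$ to be a large constant.

- *Completeness.* If the prover answers by an optimal assignment, then for each $\lambda$ the scores are independent with mean at least $\gamma$. Apply Hoeffding's inequality and a union bound over $\Lambda$.

- *Soundness.* If $\mathrm{opt}(\mathcal D)\le\beta$, then $\mathrm{bias}(\mathcal D)\le\gamma-\delta$. Rounding an optimal majorant upward gives $\lambda\in\Lambda$ whose maximum over $x$ is at most $\gamma-3\delta/4$. This maximum equals $\mathbb E\,g(v_j)$, where $g(v):=\max_a\mathbb E[k\lambda_{f,j}(a)\mid v_j=v]$.

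  With high probability, the average of $g$ over the variables sent is at most $\gamma-\delta/2$. Conditioned on the message and the reply, the scores are independent, and their means are bounded by these values of $g$. By Hoeffding's inequality, the tester rejects with high probability. ∎

### 3.2 A quantum tester for the basic SDP

We prove Item 1 of Theorem 1.2, and may assume $\delta\le1$. A *question* is a constraint $e$ or a pair $(v,i)\in[n]\times\mathbb Z_q$, where all pairs $(v,0)$ are identified with one symbol $\bot$. Questions are encoded as strings of equal length $O(\log n)$. Let $K$ be a large constant.

**Construction 3.2** (one iteration)**.** The tester draws $e\sim\mathcal D$ and runs one of two tests, each with probability $1/2$.

- *Payoff test.* Send $|e\rangle$, measure the reply to obtain $\alpha\in\Sigma^k$, and score $2f(\alpha)$. Return the reply register and ignore the next message.
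- *Consistency test.* Choose uniform $j\in[k]$ and $i\in\mathbb Z_q$.
  1. Prepare $(|0\rangle|e\rangle+|1\rangle|(v_j,i)\rangle)/\sqrt2$, and send the second register.
  2. Receive a reply register, multiply $|0\rangle|\alpha\rangle$ by $\omega^{i\alpha_j}$, and send the reply register back.
  3. Receive a question register, and XOR into it the question of the respective branch.
  4. Measure the first qubit in the basis $|\pm\rangle$. Score $0$ on $|+\rangle$ and $-2K$ on $|-\rangle$.

*Completeness.* The honest prover holds an optimal assignment $x$, and stores the question register. It replies to $|e\rangle$ with $|x_{v_1},\dots,x_{v_k}\rangle$, and to $|(v,i)\rangle$ with $\omega^{ix_v}|0\rangle$. When the reply comes back, it resets it to zero using the stored question, and then returns the question. Both branches acquire the phase $\omega^{ix_{v_j}}$. Hence the outcome is always $|+\rangle$, and the expected score is $\mathrm{opt}(\mathcal D)$.

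*Soundness.* After purification, a prover is a pair of isometries $U_1,U_2$. Let $P_\alpha$ project the reply onto $|\alpha\rangle$, and let $S_Q$ denote XOR with the question $Q$. Define
$$\xi_{e,\alpha}:=S_eU_2P_\alpha U_1|e\rangle,\qquad\psi_{v,i}:=S_{(v,i)}U_2U_1|(v,i)\rangle,\qquad b_{v,a}:=\frac1q\sum_i\omega^{-ia}\psi_{v,i}.$$
Then $b_0:=\sum_ab_{v,a}=\psi_\bot$ is a unit vector that does not depend on $v$. For each $e$, the vectors $\xi_{e,\alpha}$ are orthogonal, and $\mu_e(\alpha):=\|\xi_{e,\alpha}\|^2$ is the distribution observed in the payoff test. By Parseval's identity, the consistency test gives $|-\rangle$ with probability
$$p=\frac14\,\mathbb E_{e,j,i}\Big\|\sum_\alpha\omega^{i\alpha_j}\xi_{e,\alpha}-\psi_{v_j,i}\Big\|^2=\frac14\,\mathbb E_{e,j}\sum_a\Big\|\sum_{\alpha:\,\alpha_j=a}\xi_{e,\alpha}-b_{v_j,a}\Big\|^2 .$$
The expected score is $\mathbb E_e\mathbb E_{\mu_e}f-Kp$.

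Suppose that $\mathrm{opt}(\mathcal D)\le\beta$ and that this score is at least $\gamma-\delta/4$. Then $p\le2/K$. View all vectors as real vectors. For each $e$, the sums $\sum_{\alpha:\alpha_j=a}\xi_{e,\alpha}$ and $\sum_\alpha\xi_{e,\alpha}$ satisfy (1) exactly. By Markov's inequality, the vectors $b$ therefore satisfy (1) up to $O(K^{-1/2})$, outside a set of constraints of mass at most $\delta/4$.

Let $\mathcal D'$ be $\mathcal D$ conditioned on avoiding this set. Then $\mathrm{opt}(\mathcal D')\le\beta+\delta/4$. For large $K$, Theorem 2.1 gives $\mathrm{sdp}(\mathcal D')\ge\gamma-3\delta/4$. This contradicts the assumption that $(\gamma-\delta,\beta+\delta)$ is not a gap.

The full tester runs constantly many iterations in sequence, and accepts if the average score is at least $\gamma-\delta/8$. The bounds on the expected score hold conditioned on all earlier outcomes, so Azuma's inequality completes the proof. ∎

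## 4 Lifting lower bounds from one sample to many

This section applies to both classical and quantum testers.

A *template* is a distribution $\mathcal Y$ over pairs $(f,\alpha)\in\Gamma\times\Sigma^k$. Its *value* is $\mathbb E f(\alpha)$. Let $V$ be a tester that uses one sample, on $N$ variables, and let $(P_x)_{x\in\Sigma^N}$ be any family of provers. Write $\mathrm{acc}(y,x)$ for the probability that $V$, holding the sample $y$, accepts $P_x$. Define
$$\mathrm{hon}(\mathcal Y):=\mathbb E\ \mathrm{acc}\big((f,v_1,\dots,v_k),x\big).$$
Here $(f,\alpha)\sim\mathcal Y$, the $v_j$ are uniform distinct variables, and $x$ is uniform subject to $x_{v_j}=\alpha_j$ for all $j$.

For an instance $\mathcal G$ on variables $[m]$ and an injection $w\colon[m]\to[N]$, let $\mathcal G^w$ and $w(e)$ denote the renamed instance and constraints.

**Definition 4.1.** *An instance $\mathcal G$* imitates *$\mathcal Y$ (classically, or quantumly) if the following holds for all large $N$. For every one-sample tester $V$ of that kind with communication $c$, and every family $(P_x)$,*
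$$\mathbb E_w\,\mathrm{val}_V(\mathcal G^w)\ \ge\ \mathrm{hon}(\mathcal Y)-O\big((c+\log N)^{5/4}N^{-1/4}\big),$$
*where $w$ is a uniform injection.*

**Lemma 4.2.** *Suppose that $\mathrm{opt}(\mathcal G)\le\beta$ and that $\mathcal G$ imitates a template of value at least $\gamma$. Then every tester of the corresponding kind for $\mathsf{Gap}_\Gamma(\gamma,\beta)$ with $s\ge1$ satisfies $s^2(c+\log n)=\Omega(n^{1/5})$.*

*Proof.* Let $B:=10s^2$ and $N:=\lfloor n/B\rfloor$. We may assume that $N$ is large, since otherwise $s^2=\Omega(n)$.

Suppose that every symbol occurs at least $k$ times in $x\in\Sigma^N$. Define $\mathcal D_x$ by drawing $(f,\alpha)\sim\mathcal Y$, and then uniform distinct variables with $x_{v_j}=\alpha_j$. For the exponentially small fraction of remaining $x$, let $\mathcal D_x$ be any one of these distributions. In all cases $\mathrm{opt}(\mathcal D_x)\ge\gamma$.

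Compare two experiments: drawing a uniform $x$ and then a sample from $\mathcal D_x$, and the experiment that defines $\mathrm{hon}(\mathcal Y)$. Given $(f,\alpha)$, they differ only on the exceptional $x$ and in that the latter weights $x$ by $Z/\mathbb EZ$, where $Z$ counts the tuples on which $x$ equals $\alpha$. Disjoint tuples are independent, so this weight has variance $O(1/N)$. The experiments are thus $O(N^{-1/2})$-close. Taking $P_x$ to be optimal for $\mathcal D_x$, we get for every one-sample tester $V$
$$\mathbb E_w\,\mathrm{val}_V(\mathcal G^w)\ge\mathbb E_x\,\mathrm{val}_V(\mathcal D_x)-\zeta,\qquad\zeta=O\big((c+\log n)^{5/4}N^{-1/4}\big).\tag{2}$$

Let $T$ be the given tester. Take $B$ disjoint blocks of $N$ variables, and an instance $\mathcal D_b$ on each block. The optimum of their uniform mixture is the average of their optima.

Let $T'$ take one sample from each $\mathcal D_b$, and run $T$ on the samples of $s$ distinct random blocks. Write $F(\mathcal D_1,\dots,\mathcal D_B)$ for its maximum acceptance probability. Among $s$ samples from the mixture, a block repeats with probability at most $1/20$. So $F$ is within $1/20$ of the value of $T$ on the mixture.

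Start with independent instances $\mathcal D_x$ in all blocks, and replace them one at a time by independent instances $\mathcal G^w$. When the other blocks are fixed, $T'$ is a one-sample tester for the current block, because it can generate the other samples itself. By (2), each replacement lowers $\mathbb EF$ by at most $\zeta$. In total, $\mathbb EF$ falls from at least $2/3-1/20$ to at most $1/3+1/20$. Hence $B\zeta\ge1/5$, which gives $B^5(c+\log n)^5=\Omega(n)$. ∎

## 5 A lower bound on classical interaction

**Proposition 5.1.** *Every linear instance $\mathcal G$ classically imitates a template of value at least $\mathrm{bias}(\mathcal G)$.*

This implies Item 2 of Theorem 1.1. Indeed, take $\mathcal D$ with $\mathrm{bias}(\mathcal D)>\gamma$ and $\mathrm{opt}(\mathcal D)<\beta$, and apply Lemma 2.2. Composing assignments with $h$ shows that $\mathrm{bias}(\mathcal G)\ge\mathrm{bias}(\mathcal D)-k\delta$. For small $\delta$, Lemma 4.2 applies.

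We first extract the template by duality.

**Claim 5.2.** *There are distributions $\mu_v$ on $\Sigma$ and $\mathcal Y_f$ on $\Sigma^k$ such that the $j$-th marginal of $\mathcal Y_f$ is $\nu_{f,j}:=\mathbb E_{e\sim\mathcal G}[\mu_{v_j}\mid f]$, and $\mathbb E_{e\sim\mathcal G}\mathbb E_{\alpha\sim\mathcal Y_f}f(\alpha)\ge\mathrm{bias}(\mathcal G)$.*

*Proof.* By the minimax theorem, some random assignment achieves at least $\mathrm{bias}(\mathcal G)$ against every majorant. Let $\mu_v$ be its marginals. Let $\mathcal Y_f$ maximize $\mathbb Ef$ among the couplings of $\nu_{f,1},\dots,\nu_{f,k}$.

By linear programming duality, this maximum equals the minimum of $\sum_j\mathbb E_{\nu_{f,j}}\lambda_j$ over real functions with $\sum_j\lambda_j(\alpha_j)\ge f(\alpha)$. We may restrict these functions to $[0,1]$: shift them by constants summing to zero to make them nonnegative, and then truncate at $1$. Thus the minimizers form a majorant, and the claim follows. ∎

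*Proof of Proposition 5.1.* Let $\mathcal Y$ draw $f$ as in $\mathcal G$, and then $\alpha\sim\mathcal Y_f$. Fix $V$ and the provers $P_x$, which we may take to be deterministic. We view the conversation one bit at a time.

For a partial assignment $\kappa$ and a partial transcript $\tau$ at which the prover speaks, let $p(\tau,\kappa)$ be the probability that $P_x$ sends $1$. Here $x$ is uniform among the strings that extend $\kappa$ and are consistent with the prover's bits in $\tau$. If there is no such string, set $p(\tau,\kappa):=0$. Let $Q_\kappa$ be the prover that always uses $p(\cdot,\kappa)$. It behaves exactly like $P_x$ for a uniform extension $x$ of $\kappa$.

Set $\theta:=(c/N)^{1/4}$, and identify the variables of $\mathcal G$ with their images under $w$.

**Construction 5.3** (cheating prover $C$)**.** Start with $\kappa=\emptyset$. To send a bit after $\tau$:

1. *Fix one variable.* Suppose that $\kappa=\emptyset$, and that some variable $v$ of $\mathcal G^w$ has a value $a$ with $|p(\tau,v\mapsto a)-p(\tau,\emptyset)|>\theta$. Take the least such $v\in[N]$, and assign it a value drawn from $\mu_v$.
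2. *Fix a constraint.* Suppose that $|\kappa|\le1$, and that some constraint of $\mathcal G^w$ has an assignment $\alpha\supseteq\kappa$ with $|p(\tau,\alpha)-p(\tau,\kappa)|>2\theta$. Take such a constraint, with predicate $f$, and extend $\kappa$ to it by drawing from $\mathcal Y_f$ conditioned on $\kappa$.
3. *Answer.* Send $1$ with probability $p(\tau,\kappa)$.

Let $e$ be the constraint sampled by $V$. Let $C_e$ be the hypothetical prover that follows the same rules, but considers only $e$ and its variables. We show that $C_e$ does almost as well as the honest provers, and that $C$ rarely differs from $C_e$.

*The success of $C_e$.* Condition on the sample $y=w(e)$, with predicate $f$. Since $w$ is uniform, $e$ is distributed as $\mathcal G$ conditioned on $f$. The prover $C_e$ depends on $e$ only through the draw in Step 1. The time and the position $j$ of that draw are determined by $y$ and the preceding transcript, and so are independent of $e$. Averaged over $e$, the draw therefore has law $\nu_{f,j}$.

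Equivalently, we may draw $\alpha\sim\mathcal Y_f$ in advance, and let both steps read their values from $\alpha$. After Step 2, we always have $|p(\tau,\kappa)-p(\tau,\alpha)|\le2\theta$. Coupling with $Q_\alpha$ shows that $C_e$ is accepted with probability at least $\mathrm{hon}(\mathcal Y)-2c\theta$.

*The difference between $C$ and $C_e$.* Let $\kappa_0$ assign at most one variable of $e$. Call $\tau$ *unstable for $\kappa_0$* if
$$|p(\tau,\kappa_0\cup\kappa_1)-p(\tau,\kappa_0)|>\theta$$
for some assignment $\kappa_1$ to some of the variables of $\mathcal G^w$ outside $e$.

Run $C$ and $C_e$ with shared randomness. They agree until a variable outside $e$ qualifies in Step 1, or a constraint $e'\ne e$ qualifies in Step 2. At that moment, $\tau$ is unstable for some $\kappa_0$:

- In Step 1, take $\kappa_0=\emptyset$.
- In Step 2 with $|\kappa|=1$, take $\kappa_0=\kappa$. By linearity, the other variables of $e'$ lie outside $e$.
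- In Step 2 with $\kappa=\emptyset$, let $\kappa_0$ be the restriction of the qualifying assignment to the variables shared by $e$ and $e'$. Step 1 did not fire, so $|p(\tau,\kappa_0)-p(\tau,\emptyset)|\le\theta$. Now use the triangle inequality.

In all three cases, every probability that $C_e$ used earlier was within $\theta$ of $p(\cdot,\kappa_0)$. There are $O(1)$ choices of $\kappa_0$. Coupling with $Q_{\kappa_0}$ thus bounds the probability of a difference by
$$\sum_{\kappa_0}\Big(c\theta+\Pr[\,Q_{\kappa_0}\text{ reaches a transcript that is unstable for }\kappa_0\,]\Big).\tag{3}$$

Fix $y$ and $\kappa_0$, and assume $m>k$, as otherwise no transcript is unstable. Let $x$ be a uniform extension of $\kappa_0$, and let $\tau^*$ be the full transcript with $P_x$. The variables of $\mathcal G^w$ outside $e$ form a uniform set $S$ of size $m-k$ outside $y$. The coordinates of $x$ are independent and $H(\tau^*)\le c$. Partitioning the variables at random into sets of this size therefore gives $\mathbb E_S\,I(\tau^*;x_S)=O(c/N)$.

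Let $\Delta$ be the maximum, over $\kappa_1$, of the total variation distance between the transcripts of $Q_{\kappa_0}$ and $Q_{\kappa_0\cup\kappa_1}$. Each $\kappa_1$ has probability at least $q^{-m}$, so Pinsker's inequality gives $\mathbb E_S\Delta=O(\sqrt{c/N})$.

For these two provers, write $\pi,\pi'$ for the probabilities of reaching a partial transcript, and $p,p'$ for the probabilities of then sending $1$. Summing over the partial transcripts of any one length,
$$\sum\pi\,|p-p'|\le\sum|\pi p-\pi'p'|+\sum|\pi-\pi'|\le4\Delta.$$
By Markov's inequality and a union bound over lengths and over $\kappa_1$, the expectation of (3) is
$$O\big(c\theta+c\sqrt{c/N}/\theta\big)=O(c^{5/4}N^{-1/4}).\qquad∎$$

## 6 A lower bound on quantum interaction

The quantum cheating prover is built from the following object. It is a form of the "almost quantum" correlations of [NGHA15].

**Definition 6.1.** *A* coherent solution *of $\mathcal G$ consists of a complex unit vector $\xi$ and vectors $\xi_{e,\alpha}$, for the constraints $e$ of $\mathcal G$ and $\alpha\in\Sigma^k$, such that:*

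1. *$\sum_\alpha\xi_{e,\alpha}=\xi$ for every $e$;*
2. *$\xi_{e,\alpha}\perp\xi_{e',\alpha'}$ whenever $\alpha$ and $\alpha'$ give different values to a common variable (including when $e=e'$).*

*Then $\mu_e(\alpha):=\|\xi_{e,\alpha}\|^2$ is a distribution. The* template *of the solution is the law of $(f,\alpha)$ for $e\sim\mathcal G$ and $\alpha\sim\mu_e$. The* value *of the solution is the value of its template.*

**Proposition 6.2.** *An instance quantumly imitates the template of each of its coherent solutions.*

### 6.1 A factorization that moves slowly

Let $\mathcal B$ be the set of positive semidefinite matrices consisting of $L\times L$ blocks $\rho(y,y')$, each of size $D\times D$, whose diagonal blocks have trace $1$. For $z>0$, put
$$S_z(\rho):=\rho(\rho+z)^{-1}.$$
Let $\Phi_y(\rho)$ be the function that maps $z$ to the $y$-th block row of $S_z(\rho)$. For such functions, write $\phi\phi'^\dagger:=\int_0^\infty\phi(z)\phi'(z)^\dagger dz$ and $\|\phi\|^2:=\mathrm{Tr}\,\phi\phi^\dagger$. By Cauchy–Schwarz, $\|\phi\phi'^\dagger\|_1\le\|\phi\|\|\phi'\|$.

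**Lemma 6.3.**

1. *For $\rho\in\mathcal B$ we have $\Phi_y(\rho)\Phi_{y'}(\rho)^\dagger=\rho(y,y')$. In particular, $\|\Phi_y(\rho)\|=1$.*
2. *For every martingale $\rho_0,\dots,\rho_T$ in $\mathcal B$ on a finite probability space, and every fixed $y$,*
$$\sum_{i<T}\mathbb E\,\|\Phi_y(\rho_{i+1})-\Phi_y(\rho_i)\|^2\le1+\ln(1+LD).$$

The second item holds for each row separately. We need this because our martingale will depend on the row.

*Proof.* The first item follows from $\int_0^\infty t^2(t+z)^{-2}dz=t$, applied to the eigenvalues of $\rho$.

For the second, let $\rho$ be random with mean $\bar\rho$. Put $R:=(\rho+z)^{-1}$ and $\bar R:=(\bar\rho+z)^{-1}$. Since $S_z(\rho)=I-zR$ and $zI\preceq\rho+z$,
$$\big(S_z(\rho)-S_z(\bar\rho)\big)^2=z^2(R-\bar R)^2\preceq z(R-\bar R)(\rho+z)(R-\bar R)=z\big(R-2\bar R+\bar R(\rho+z)\bar R\big).$$
The expectation of the right side is $z(\mathbb ER-\bar R)=S_z(\bar\rho)-\mathbb ES_z(\rho)$. Applying this conditionally at each step and telescoping,
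$$\sum_{i<T}\mathbb E\big(S_z(\rho_{i+1})-S_z(\rho_i)\big)^2\preceq\mathbb ES_z(\rho_0)-\mathbb ES_z(\rho_T).$$

Let $g(z)$ be the trace of the $(y,y)$ block of the right side. The sum in the lemma is at most $\int_0^\infty g(z)\,dz$. Since $0\preceq S_z\preceq I$, we have $g(z)\le D$. Every $\rho\in\mathcal B$ has norm at most $L$, so $\rho/(L+z)\preceq S_z(\rho)\preceq\rho/z$. Hence also $g(z)\le1/z-1/(L+z)$. Using the first bound for $z\le1/D$ and the second for $z>1/D$ gives $1+\ln(1+LD)$. ∎

### 6.2 Proof of Proposition 6.2

Fix a one-sample tester $V$ and provers $P_x$, and put $\ell:=c+\log N$. Define $V$ arbitrarily on tuples with repeated variables, so that its sample $y$ ranges over $L=|\Gamma|N^k$ values.

**The honest states.** Purify both parties. There are $r\le c$ rounds. In round $t$, the tester applies an isometry $A_t^y\colon H_{t-1}\to W_t\otimes M_t$, sends $M_t$, and receives $M'_t$. Here $H_t:=W_t\otimes M'_t$ and $H_0:=\mathbb C$. At the end it measures $H_r$, with accepting operator $O^y$.

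We may assume that $\dim H_t\le2^c$. Indeed, the image of $A_t^y$ involves only a subspace of $W_t$ of dimension at most $\dim H_{t-1}\cdot\dim M_t$. The tester, who knows $y$, can rotate this subspace into a fixed one.

Let $|\psi_t(y,x)\rangle$ be the joint state after round $t$. Let $\rho^x_t$ be the matrix with blocks
$$\rho_t^x(y,y'):=\mathrm{Tr}_{\text{prover}}\,|\psi_t(y,x)\rangle\langle\psi_t(y',x)|.$$
It belongs to $\mathcal B$, with $D=\dim H_t$. The prover's isometry does not depend on $y$, so
$$\mathrm{Tr}_{M'_t}\,\rho_t(y,y')=\mathrm{Tr}_{M_t}\big(A_t^y\,\rho_{t-1}(y,y')\,(A_t^{y'})^\dagger\big)\tag{4}$$
holds for $\rho=\rho^x$. These are the usual linear constraints on a quantum strategy; see [VW16].

For a partial assignment $\kappa$, let $\rho_t^\kappa$ be the average of $\rho_t^x$ over the extensions $x$ of $\kappa$. These averages also satisfy (4).

**Step 1: making the rows local.** Let $T:=\lfloor N/(4m^2)\rfloor$. Choose independently a uniform function $w\colon[m]\to[N]$, a uniform $x\in\Sigma^N$, and a uniform $J\in\{0,\dots,T-1\}$. Let $U$ consist of $J(m-k)$ further independent uniform elements of $[N]$.

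Fix $t$ and a constraint $e$ of $\mathcal G$, and condition on $y=w(e)$. Reveal $x$ on the variables of $y$, and then on $T$ successive batches of $m-k$ independent uniform variables. The conditional expectations of $\rho_t^x$ form a martingale in $\mathcal B$. Its step from $J$ to $J+1$ has the same law as the step from revealing $U\cup w(e)$ to revealing $U\cup w([m])$. By Lemma 6.3,
$$\mathbb E\,\Big\|\Phi_{w(e)}\big(\rho_t^{\,x|_{U\cup w([m])}}\big)-\Phi_{w(e)}\big(\rho_t^{\,x|_{U\cup w(e)}}\big)\Big\|^2=O(\ell/N).\tag{5}$$

From now on, condition on the event that $w$ is injective and that its image avoids $U$. This event has probability at least $1/2$. Under it, $w$ is a uniform injection. Moreover, given $w$ and $\kappa:=x|_U$, the string $x\circ w$ is uniform in $\Sigma^m$.

We transfer assignments from $[m]$ to $[N]$ through $w$, and define
$$\phi_{t,e,\alpha}:=\Phi_{w(e)}(\rho_t^{\kappa\cup\alpha}),\qquad\eta_t:=\max_{e,\ a\in\Sigma^m}\big\|\Phi_{w(e)}(\rho_t^{\kappa\cup a})-\phi_{t,e,a|_e}\big\|.$$
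There are $O(1)$ constraints, and each $a$ has probability $q^{-m}$. So (5) gives
$$\mathbb E\,\eta_t^2=O(\ell/N).\tag{6}$$

**Step 2: combining the rows.** Fix $w$ and $\kappa$. Define a block matrix, indexed by the constraints of $\mathcal G$, by
$$\sigma_t(e,e'):=\sum_{\alpha,\alpha'}\langle\xi_{e',\alpha'}|\xi_{e,\alpha}\rangle\ \phi_{t,e,\alpha}\,\phi_{t,e',\alpha'}^\dagger .$$
It is positive semidefinite, because it is the Gram matrix of the block rows $\sum_\alpha\phi_{t,e,\alpha}\otimes\xi_{e,\alpha}^{\mathsf T}$. Its diagonal blocks are
$$\sigma_t(e,e)=\sum_\alpha\mu_e(\alpha)\,\rho_t^{\kappa\cup\alpha}(w(e),w(e)),\tag{7}$$
and so have trace $1$. The matrix $\rho_0^x$ is the all-ones matrix for every $x$, so $\sigma_0(e,e')=\langle\xi|\xi\rangle=1$.

Only pairs $\alpha,\alpha'$ that agree on their common variables contribute to $\sigma_t(e,e')$. For each such pair, choose a common extension $a\in\Sigma^m$, the same for all $t$. By the definition of $\eta_t$ and Item 1 of Lemma 6.3,
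$$\big\|\phi_{t,e,\alpha}\,\phi_{t,e',\alpha'}^\dagger-\rho_t^{\kappa\cup a}(w(e),w(e'))\big\|_1\le2\eta_t.$$
The blocks of $\rho^{\kappa\cup a}$ satisfy (4) exactly, and (4) is linear. Hence the blocks $\sigma_t(e,e')$ satisfy (4), for $y=w(e)$ and $y'=w(e')$, up to trace-norm error $O(\eta_{t-1}+\eta_t)$.

**Step 3: the cheating prover.** We may let the tester hold its sample in a register $E$ with state $\sum_e\sqrt{\mathcal G(e)}\,|e\rangle$, used only as a control. This does not change its acceptance probability on $\mathcal G^w$.

Let $\tilde\sigma_t$ be the density matrix on $E\otimes H_t$ with blocks $\sqrt{\mathcal G(e)\mathcal G(e')}\,\sigma_t(e,e')$. Then $\tilde\sigma_0$ is the tester's initial state. We construct the prover inductively. Suppose that, after round $t-1$, the tester's state is within Bures distance $d_{t-1}$ of $\tilde\sigma_{t-1}$.

There are $O(1)$ blocks. So by Step 2, once the tester has sent $M_t$, its state on $E\otimes W_t$ is within Bures distance
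$$d_t:=d_{t-1}+O\big(\sqrt{\eta_{t-1}+\eta_t}\big)$$
of $\mathrm{Tr}_{M'_t}\tilde\sigma_t$. The prover now holds a purification of the tester's state. By Uhlmann's theorem, it can apply an isometry and return $M'_t$ so that the tester's state is within $d_t$ of $\tilde\sigma_t$.

Using (7), this prover is accepted with probability at least
$$\mathbb E_{e\sim\mathcal G}\,\mathbb E_{\alpha\sim\mu_e}\,\mathrm{Tr}\big[O^{w(e)}\rho_r^{\kappa\cup\alpha}(w(e),w(e))\big]-d_r.$$
The trace is the average of $\mathrm{acc}(w(e),x)$ over the extensions $x$ of $\kappa\cup\alpha$. Averaging over $\kappa$ and $w$ therefore turns the first term into $\mathrm{hon}(\mathcal Y)$, where $\mathcal Y$ is the template of the solution. By (6) and Jensen's inequality, $\mathbb E\,d_r=O(r(\ell/N)^{1/4})=O(\ell^{5/4}N^{-1/4})$. ∎

## 7 Tight bounds for quantum interaction

Coherent solutions satisfy more constraints than solutions of the basic SDP. We show that they nevertheless achieve the same gaps. Together with Proposition 6.2 and Lemma 4.2, this proves Item 2 of Theorem 1.2.

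**Proposition 7.1.** *For every instance $\mathcal D$ and small $\delta>0$, there is an instance $\mathcal G$ with $\mathrm{opt}(\mathcal G)\le\mathrm{opt}(\mathcal D)+4\delta$ that has a coherent solution of value at least $\mathrm{sdp}(\mathcal D)-6\delta$.*

We first show that approximate solutions of bounded-degree instances can be made exact. We then obtain approximate solutions from unique games, which are known to yield good entangled strategies [KRT10] and approximate solutions of strong SDPs [KPS10].

### 7.1 Correcting approximate solutions

Let $\mathrm{tr}$ denote the normalized trace on $R\times R$ matrices, and let $\|X\|_{\mathrm{tr}}^2:=\mathrm{tr}(X^\dagger X)$.

An *$\varepsilon$-commuting solution* assigns to each variable a unitary $X_v$ with $X_v^q=I$ and $X_v^{\mathsf T}=X_v$. It assigns to each constraint commuting unitaries $X_{e,1},\dots,X_{e,k}$ with $X_{e,j}^q=I$ and $\|X_{e,j}-X_{v_j}\|_{\mathrm{tr}}\le\varepsilon$. Let $\mu_e(\alpha)$ be the normalized dimension of their joint eigenspace with eigenvalues $\omega^{\alpha_1},\dots,\omega^{\alpha_k}$. The value of the solution is $\mathbb E_e\mathbb E_{\mu_e}f$.

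**Lemma 7.2.** *For all $d$ and $\delta\in(0,1)$ there is $\varepsilon=\varepsilon(d,\delta,k,q)>0$ such that the following holds. If an instance of degree at most $d$ has an $\varepsilon$-commuting solution of value $\gamma$, then it has a coherent solution of value at least $\gamma-2\delta$.*

*Proof.* We repair a Gram matrix by a sparse perturbation, and restore positivity by mixing with the identity. In this proof, hidden constants depend only on $d,k,q$.

Let $\mathcal M$ be the set of vectors $\chi\in\mathbb Z_q^m$ whose support lies within some constraint. Put $X^\chi:=\prod_vX_v^{\chi_v}$, in increasing order of $v$, and
$$K(\chi,\chi'):=\mathrm{tr}\big((X^\chi)^\dagger X^{\chi'}\big).$$
Then $K\succeq0$, and its diagonal entries equal $1$.

*Link* the pairs $(\chi,\chi')$ and $(\chi+1_v,\chi'+1_v)$ whenever all four vectors lie in $\mathcal M$. In that case, $\mathrm{supp}(\chi)\cup\{v\}$ lies within a constraint. Comparing with the commuting unitaries of this constraint gives $\|X^{\chi+1_v}-X_vX^\chi\|_{\mathrm{tr}}=O(\varepsilon)$, and likewise for $\chi'$. Thus linked entries of $K$ differ by $O(\varepsilon)$.

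Consider the connected classes under links. The difference $\chi-\chi'$ is constant on each class. If it is zero, all entries in the class equal $1$. Otherwise, fix a variable in its support. In every pair of the class, one of the two vectors involves this variable and determines the other. So the class has at most $2dq^k$ pairs, and its entries differ by $O(\varepsilon)$.

A class contains at most one pair $(0,\chi)$ in row $0$, and at most one pair $(-\chi,0)$ in column $0$. These two entries are equal, because $(X^{-\chi})^\dagger=(X^\chi)^{\mathsf T}$. Define $\tilde K$ to be constant on each class. If the class meets row or column $0$, use its entry there; otherwise, use the average of its entries.

The matrix $\tilde K-K$ is Hermitian, has entries $O(\varepsilon)$, and vanishes on row $0$. In a row $\chi\ne0$, only entries with a link can change. There are at most $dk$ choices for the linking variable, and then at most $dq^k$ choices for $\chi'$. Hence $\tilde K-K$ has operator norm $O(\varepsilon)$. For small $\varepsilon$,
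$$K':=(1-\delta)\tilde K+\delta I\succeq0,$$
and $K'$ is constant on every class.

Write $K'(\chi,\chi')=\langle\psi_\chi|\psi_{\chi'}\rangle$, and define
$$\xi:=\psi_0,\qquad\xi_{e,\alpha}:=q^{-k}\sum_{\chi\text{ supported in }e}\omega^{-\chi\cdot\alpha}\psi_\chi.$$
Then $\xi$ is a unit vector and $\sum_\alpha\xi_{e,\alpha}=\xi$. Suppose that $e$ and $e'$ share a variable $v$. Shifting both summation indices by $1_v$ shows that $\langle\xi_{e,\alpha}|\xi_{e',\alpha'}\rangle$ equals $\omega^{\alpha(v)-\alpha'(v)}$ times itself. It therefore vanishes when $\alpha(v)\ne\alpha'(v)$, so the solution is coherent. Finally,
$$\|\xi_{e,\alpha}\|^2=\langle\xi|\xi_{e,\alpha}\rangle=q^{-k}\sum_{\chi}\omega^{-\chi\cdot\alpha}K'(0,\chi)\ge(1-\delta)\mu_e(\alpha)-O(\varepsilon),$$
because $\mathrm{tr}\,X^\chi$ is within $O(\varepsilon)$ of $\mathbb E_{\alpha\sim\mu_e}\,\omega^{\chi\cdot\alpha}$. This gives the stated value for small $\varepsilon$. ∎

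### 7.2 Proof of Proposition 7.1

A *unique game* is a distribution over edges $(u,u',\pi)$, where $u$ is a left vertex, $u'$ is a right vertex, and $\pi$ is a permutation of $[R]$. We take both vertex marginals to be uniform. The value of the game is the maximum, over labelings, of the probability that $\pi$ maps the label of $u$ to the label of $u'$.

We use two known results. The first is the Khot–Vishnoi construction, in bipartite form. The second is Raghavendra's reduction, whose analysis is unconditional.

**Theorem 7.3** ([KV15])**.** *For every $\eta>0$ there are a unique game of value at most $\eta$, and an orthonormal basis $(g_{u,l})_{l\in[R]}$ of $\mathbb R^R$ for each vertex, such that*
$$\mathbb E_{(u,u',\pi)}\ \frac1R\sum_l\langle g_{u,l},g_{u',\pi(l)}\rangle^2\ge1-\eta.$$

**Theorem 7.4** ([Rag08; Rag09])**.** *For every instance $\mathcal D$ and $\delta>0$, there are $\eta_0>0$ and distributions $\nu_e$ on $\Sigma^k$, with $\mathbb E_{e\sim\mathcal D}\mathbb E_{\nu_e}f\ge\mathrm{sdp}(\mathcal D)-\delta$, such that the following holds. For every unique game of value at most $\eta_0$, the distribution over constraints below has optimum at most $\mathrm{opt}(\mathcal D)+\delta$.*

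1. *Draw $e\sim\mathcal D$, with predicate $f$. Draw $z^1,\dots,z^k\in\Sigma^R$ whose $R$ columns are independent samples from $\nu_e$.*
2. *Draw a left vertex $u$, and $k$ independent edges $(u,u_j,\pi_j)$ at $u$.*
3. *Output $f$ applied to the variables $(u_j,\,z^j\circ\pi_j^{-1})$, for $j\in[k]$.*

Given $\delta$, take $d$ from Lemma 2.2, and then $\varepsilon$ from Lemma 7.2. This order is possible because $d$ does not depend on the instance. Apply Theorem 7.4 to the game of Theorem 7.3, with $\eta:=\min\{\eta_0,\ \delta\varepsilon^2/(8k)\}$. Duplicating the right vertices does not change the value of the game. We may therefore assume that $u_1,\dots,u_k$ are distinct except with probability $\delta$.

For a variable $(u',z)$, and for a run of the sampling procedure, define
$$X_{(u',z)}:=\sum_l\omega^{z_l}\,g_{u',l}\,g_{u',l}^{\mathsf T},\qquad X_j:=\sum_l\omega^{z^j_l}\,g_{u,l}\,g_{u,l}^{\mathsf T}.$$
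These are symmetric unitaries whose $q$-th powers equal $I$. The matrices $X_1,\dots,X_k$ commute, and their joint eigenvalue distribution is the empirical distribution of the columns. So their expected value is at least $\mathrm{sdp}(\mathcal D)-\delta$.

Let $O_j$ be the orthogonal matrix that sends each $g_{u,l}$ to $\pm g_{u_j,\pi_j(l)}$, with the sign that makes the inner product nonnegative. The matrix of the $j$-th output variable is $O_jX_jO_j^{\mathsf T}$. By Theorem 7.3,
$$\mathbb E\,\|O_jX_jO_j^{\mathsf T}-X_j\|_{\mathrm{tr}}^2\le4\,\mathbb E\,\|O_j-I\|_{\mathrm{tr}}^2\le8\eta.$$
By Markov's inequality, all $k$ of these distances are at most $\varepsilon$, except with probability $\delta$.

Condition on this event and on the $u_j$ being distinct. If a constraint arises from several of the remaining runs, give it the matrices of the run with the largest value. The resulting instance has optimum at most $\mathrm{opt}(\mathcal D)+3\delta$, and has an $\varepsilon$-commuting solution of value at least $\mathrm{sdp}(\mathcal D)-3\delta$.

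Now apply Lemma 2.2, and pull the matrices back through $h$. This gives an instance of degree at most $d$, at a further cost of $\delta$ in each bound. Lemma 7.2 completes the proof. ∎

## 8 Strong separations between IP, QIP and PCP distribution testers

We prove Theorem 1.3. For both properties, the distance of $\mathcal D$ from the property equals $1-\mathrm{opt}(\mathcal D)$. Indeed, $\mathrm{opt}$ is $1$-Lipschitz in total variation, and the mass of the violated constraints can be moved to satisfied ones. Testing with proximity parameter $\varepsilon$ is therefore the problem $\mathsf{Gap}_\Gamma(1,1-\varepsilon)$.

**Bipartiteness, quantum upper bound.** On a sample $(u,v)$, the tester prepares $(|0\rangle|u\rangle+|1\rangle|v\rangle)/\sqrt2$ and sends the second register. When the register returns, the tester XORs into it the vertex of the respective branch. It accepts if the first qubit is measured as $|-\rangle$.

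The honest prover maps $|v\rangle$ to $(-1)^{x_v}|v\rangle$ for a bipartition $x$, and is always accepted.

Any prover defines unit vectors $\psi_v$ as in Section 3.2. On the sample $(u,v)$, it is rejected with probability $\frac14\|\psi_u+\psi_v\|^2=\sin^2(\vartheta/2)$, where $\vartheta$ is the angle between $\psi_u$ and $-\psi_v$ as real vectors. A random hyperplane [GW95] leaves this edge uncut with probability $\vartheta/\pi\le\sin(\vartheta/2)$. By Jensen's inequality, the overall rejection probability is at least $(1-\mathrm{opt}(\mathcal D))^2\ge\varepsilon^2$.

Run $O(1/\varepsilon^2)$ copies in parallel, and accept if all copies accept. The maximum acceptance probability is multiplicative under such repetition [KW00].

**Bipartiteness, classical lower bound.** Let $\mathcal G$ be uniform over the edges of a complete graph, large enough that $\mathrm{opt}(\mathcal G)\le1-\varepsilon$. This instance is linear. Against any majorant, a uniform assignment achieves $\frac12\sum_a(\lambda_1(a)+\lambda_2(1-a))\ge1$. So $\mathrm{bias}(\mathcal G)\ge1$, and Proposition 5.1 and Lemma 4.2 apply with $\gamma=1$.

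**Linear equations.** The PCP distribution tester takes an assignment as its proof, and checks $O(1/\varepsilon)$ sampled equations.

For the lower bound, let $\mathcal G$ be uniform over the six equations of the magic square, so that $\mathrm{opt}(\mathcal G)=5/6$. Mermin and Peres [Mer90; Per90] assign to its nine variables $\pm1$-valued observables that commute within each equation and satisfy it. Fix a unit vector $\xi$, and let $\xi_{e,\alpha}$ be its projection onto the joint eigenspace of the observables of $e$ with eigenvalues $(-1)^{\alpha_j}$. This is a coherent solution of value $1$, so Proposition 6.2 and Lemma 4.2 apply. ∎

## A Proof of Lemma 2.2

Let $p_v:=\Pr_{e\sim\mathcal D}[v\in e]/k$, and discard the variables with $p_v=0$. For large $L$, make $\lceil Lp_v\rceil$ copies of each variable $v$, at most $2L$ in total. Let $h$ send each copy to its original.

Put $C:=\lceil8\ln(q)/\delta^2\rceil$. Draw $CL$ independent constraints from $\mathcal D$, and in each replace every variable by a uniform copy.

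The variables of a constraint are distinct, so a fixed assignment to the copies satisfies a draw with probability at most $\mathrm{opt}(\mathcal D)$. Apply Hoeffding's inequality and a union bound over the at most $q^{2L}$ assignments. With probability $1-o(1)$ as $L\to\infty$, no assignment satisfies more than an $\mathrm{opt}(\mathcal D)+\delta/2$ fraction of the draws. Also with probability $1-o(1)$, the image under $h$ of their empirical distribution is $\delta/2$-close to $\mathcal D$.

A draw contains a given copy with probability at most $k/L$. Hence each draw meets at most $k^2C$ others in expectation. It shares two variables with some other draw with probability $o(1)$.

Delete every draw that meets at least $d:=\lceil10k^2C/\delta\rceil$ others, or that shares two variables with another. The expected deleted fraction is at most $\delta/10+o(1)$. So with probability at least $3/4$, the deleted fraction is at most $\delta/2$. Fix an outcome in which all three events hold, and let $\mathcal G$ be uniform over the remaining draws. ∎
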